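# DENSITY OF PROPER EFFICIENT SOLUTIONS AND SADDLE POINTS UNDER SMALL PERTURBATIONS OF A CONE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flores-Bazán, Vera and Mastroeni introduced a notion of proper efficiency that takes the explicit constraints of a vector problem into account. We ask whether it obeys a density theorem of Arrow–Barankin–Blackwell type after a small perturbation of the right-hand side, with no constraint qualification. We work in Banach spaces, with an ordering cone that has a strictly positive functional, and with problems whose extended image is closed and whose objective has relatively compact range. We determine exactly which constraint cones $Q$ guarantee each of three conclusions, for all such problems, on a dense set of feasible right-hand sides. The proper values are dense among the efficient values exactly when $Q$ is generating. For convex problems, the values of saddle points with strictly positive weights are dense exactly when $Q-Q$ has finite codimension. Also for convex problems, all scalarizations have Lagrange multipliers simultaneously exactly when, in addition, the polar of $Q$ in $(Q-Q)^*$ is trivial or has a bounded base. The last condition holds for the positive cone of $c_0$ and fails for that of $\ell^p$, $1\le p<\infty$. Bicriteria problems show the necessity of all three conditions.

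**Key words.** Proper efficiency, saddle point, density theorem, calmness, generating cone.

**Mathematics subject classification 2020.** Primary: 90C29; Secondary: 90C46, 90C31, 46B40.

## 1. Introduction

Let $Y,Z$ be real Banach spaces and let $P\subseteq Y$, $Q\subseteq Z$ be closed convex cones. We assume throughout that $P\ne\{0\}$ and that
$$P^\#:=\{\theta\in Y^*:\langle\theta,p\rangle>0,\ \forall p\in P\setminus\{0\}\}\neq\emptyset .$$
In $Z$ we write $w\le z$ for $z-w\in Q$. Given a nonempty set $C$ and maps $f:C\to Y$, $g:C\to Z$, we study the family of problems
$$\min{}_P\ f(x)\quad\text{subject to}\quad x\in K(z):=\{x\in C: g(x)\le z\}. \tag{1.1}$$
Its extended image and its set of feasible right-hand sides are
$$\mathcal A:=(f,g)(C)+(P\times Q),\qquad D:=g(C)+Q .$$
We call the problem *admissible* if $\mathcal A$ is closed and $f(C)$ is relatively norm compact. This holds, for example, when $C$ is compact and $f,g$ are continuous. We call it *convex* if $\mathcal A$ is convex, and *bicriteria* if $Y=\mathbb R^2$ and $P=\mathbb R^2_+$.

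In their study of saddle points for cones with possibly empty interior, Flores-Bazán, Vera and Mastroeni proposed a new kind of proper efficiency [10, Definition 3.7]. For the ordering set $P\setminus\{0\}$, it requires of $\bar x\in K(z)$ that
$$\overline{\operatorname{cone}}\,\big(\mathcal A-(f(\bar x),z)\big)\cap\big(-P\times\{0\}\big)=\{(0,0)\}. \tag{1.2}$$
We call such solutions *c-proper*. Benson's notion [3] involves only the feasible points. Condition (1.2) also excludes gains that are arbitrarily large compared with the constraint violation needed to obtain them.

A standard test for a notion of proper efficiency, going back to Arrow, Barankin and Blackwell [1], is whether the proper values are dense among the efficient ones. At a fixed right-hand side, (1.2) fails this test: the problem of minimizing $x\in[-1,1]$ subject to $x^2\le0$ has no c-proper solution. We therefore ask the following question.

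*For which cones $Q$ does one arbitrarily small change of the right-hand side make the c-proper values dense in the whole efficient frontier?*

Put $Z_0:=Q-Q$. We obtain three characterizations. In each of them, the conclusion is required on a dense subset of $D$, which may depend on the problem.

1. The c-proper values are dense among the efficient values, for all admissible problems, if and only if $Z_0=Z$ (Theorem 5.1).
2. The values of saddle points with weights in $P^\#$ are dense among the efficient values, for all admissible convex problems, if and only if $Z_0$ has finite codimension (Theorem 5.2).
3. Every Benson proper solution is c-proper, for all admissible convex problems, if and only if $Z_0$ has finite codimension and
$$\exists\,u\in Z_0^{**}:\quad \|\lambda\|\le\langle u,\lambda\rangle\ \text{ for every }\lambda\in Z_0^*\text{ that is nonnegative on }Q. \tag{1.3}$$
The same condition characterizes the simultaneous existence of multipliers for all linear scalarizations (Theorem 5.3).

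Condition (1.3) says that the polar of $Q$ in $Z_0^*$ is trivial or has a bounded base. It distinguishes between cones that all have empty interior and nonempty quasi interior. For admissible convex problems with inequality constraints in $c_0$, one small perturbation provides multipliers for all weights. In $\ell^p$, $1\le p<\infty$, there is a convex bicriteria problem whose frontier is always an arc, of which at most countably many points come from saddle points with weights in $P^\#$. For a dense set of right-hand sides, these countably many points are nevertheless dense in the arc.

Density theorems for proper efficient points have a large literature; see [4] and, for recent work, [8, 11]. They concern subsets of the objective space and give no information on constraint multipliers. The results closest to ours are scalar. Clarke [7] proved calmness for almost every right-hand side of finitely many inequalities. Burke [6] proved calmness on a dense subset of the domain of the value function, and the convex counterpart is the Brøndsted–Rockafellar theorem [5]. For vector problems, Huang, Teo and Yang [12] related calmness to exact penalization.

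A frontier involves infinitely many scalar problems, and these must be calm at the same right-hand side. For $Q=\mathbb R^m_+$, Clarke's theorem handles countably many of them, because its exceptional sets are null. Mere density is not enough, since two dense sets may be disjoint. This is why conditions on $Q$ appear that have no scalar counterpart. Conditions of type (1.3) are classical in the theory of ordered Banach spaces [2, 14]; their role here appears to be new.

Section 2 fixes the notation and collects some elementary facts. Section 3 proves the positive results, and Section 4 constructs the bicriteria counterexamples. Section 5 combines them into the three characterizations and applies these to classical cones.

## 2. Preliminary results

We denote by $P^*$ and $Q^*$ the positive polars of $P$ and $Q$. The cone $Q$ is *generating* if $Z_0=Z$. For $z\in D$ and $\bar y\in f(K(z))$ we write:

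- $\bar y\in E(z)$ (*efficient*) if $f(K(z))\cap(\bar y-P)=\{\bar y\}$;
- $\bar y\in E_B(z)$ (*Benson proper*) if $\overline{\operatorname{cone}}(f(K(z))-\bar y+P)\cap(-P)=\{0\}$;
- $\bar y\in E_c(z)$ (*c-proper*) if (1.2) holds with $f(\bar x)=\bar y$;
- $\bar y\in E_s(z)$ if there are $\theta\in P^\#$ and $\lambda\in Q^*$ such that
$$\langle\theta,y-\bar y\rangle+\langle\lambda,w-z\rangle\ge0,\quad\forall (y,w)\in\mathcal A. \tag{2.1}$$

For $\bar x\in K(z)$ with $f(\bar x)=\bar y$, inequality (2.1) says that $\bar x$ minimizes the Lagrangian $\langle\theta,f(x)\rangle+\langle\lambda,g(x)-z\rangle$ on $C$ and that $\langle\lambda,g(\bar x)-z\rangle=0$. In other words, $(\lambda,\bar x)$ is a saddle point on $Q^*\times C$.

For a continuous $P$-nondecreasing function $\varphi:Y\to\mathbb R$, set
$$v_\varphi(z):=\inf_{x\in K(z)}\varphi(f(x))=\inf\{\varphi(y):(y,z)\in\mathcal A\},$$
so that $v_\varphi=+\infty$ outside $D$. We say that $\lambda\in Q^*$ is a *multiplier for $\theta\in P^*$ at $z\in D$* if
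$$\langle\theta,y\rangle+\langle\lambda,w-z\rangle\ge v_\theta(z),\quad\forall (y,w)\in\mathcal A. \tag{2.2}$$
Thus $\bar y\in E_s(z)$ if and only if $\bar y$ minimizes over $f(K(z))$ some $\theta\in P^\#$ that has a multiplier at $z$. A minimizer of any $\theta\in P^\#$ belongs to $E_B(z)$.

**LEMMA 2.1.** *Let $z\in D$ and $\bar y\in f(K(z))$.*

- *(a) $E_s(z)\subseteq E_c(z)\subseteq E_B(z)\subseteq E(z)$.*
- *(b) If the problem is convex and $\dim Y<\infty$, then $E_s(z)=E_c(z)$.*
- *(c) Suppose that $p\in P\setminus\{0\}$, $r_n>0$, $(\bar y-r_np,w_n)\in\mathcal A$ and $\|w_n-z\|/r_n\to0$. Then $\bar y\notin E_c(z)$.*

*Proof.* The functional $(\theta,\lambda)$ in (2.1) is nonnegative on the closed cone in (1.2) and negative on $(-P\setminus\{0\})\times\{0\}$. Moreover, $(f(K(z))-\bar y+P)\times\{0\}\subseteq\mathcal A-(\bar y,z)$. These two facts give the first two inclusions in (a), and the third is immediate.

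Assertion (b) is a case of [10, Theorem 3.5]. One strictly separates the closed convex cone in (1.2) from $-B\times\{0\}$, where $B$ is a compact base of $P$. In (c), the vectors $(-p,(w_n-z)/r_n)$ lie in $\operatorname{cone}(\mathcal A-(\bar y,z))$ and tend to $(-p,0)$. $\square$

**LEMMA 2.2.** *Let the problem be admissible and let $\varphi$ be continuous and $P$-nondecreasing. Then $v_\varphi$ is nonincreasing, lower semicontinuous on $Z$ and bounded on $D$. The infimum defining it is attained for every $z\in D$. If $\mathcal A$ and $\varphi$ are convex, so is $v_\varphi$.*

*Proof.* Monotonicity, boundedness and convexity follow from the definitions. Let $z_n\to z$ and $x_n\in K(z_n)$. Along a subsequence $f(x_n)\to y$, and then $(y,z)\in\mathcal A$. Hence some $x\in K(z)$ satisfies $y-f(x)\in P$, so that $\varphi(f(x))\le\lim\varphi(f(x_n))$ along this subsequence. This proves lower semicontinuity and, on taking $z_n=z$, attainment. $\square$

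The next lemma is classical.

**LEMMA 2.3.** *The space $Z_0$ is complete for the norm*
$$\|w\|_0:=\inf\{\|q\|+\|q'\|:q,q'\in Q,\ w=q-q'\}\ \ge\ \|w\|.$$
*If $Z_0$ has finite codimension, then it is closed in $Z$, and there is $M>0$ such that*
$$\forall w\in Z_0\ \ \exists q\in Q:\quad w\le q,\quad\|q\|\le M\|w\|. \tag{2.3}$$

*Proof.* An absolutely convergent series in $(Z_0,\|\cdot\|_0)$ is the difference of two absolutely convergent series with terms in $Q$. Since $Q$ is closed, it converges for $\|\cdot\|_0$. If $F$ is a finite-dimensional algebraic complement of $Z_0$, the open mapping theorem shows that addition is an isomorphism from $(Z_0,\|\cdot\|_0)\times F$ onto $Z$. The remaining assertions follow. $\square$

For convex problems, finite codimension reduces to the generating case. Suppose that $\operatorname{codim}Z_0<\infty$ and let $\pi:Z\to Z/Z_0$ be the quotient map. The *slice at $z_0\in D$* is the problem with ground set $\{x\in C:\pi g(x)=\pi z_0\}$, objective $f$, and $Z_0$-valued constraint map $g-z_0$. Its feasible set at $w\in Z_0$ is $K(z_0+w)$, and its extended image is
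$$\{(y,w)\in Y\times Z_0:(y,z_0+w)\in\mathcal A\}.$$
The slice therefore inherits admissibility and convexity, and $Q$ is generating in $Z_0$.

**LEMMA 2.4.** *Let the problem be admissible and convex, and let $\operatorname{codim}Z_0<\infty$. Then $D^\circ:=\{z\in D:\pi z\in\operatorname{ri}\pi(D)\}$ is dense in $D$. If $z_0\in D^\circ$ and $\theta\in P^*$ has a multiplier at $w_0$ for the slice at $z_0$, then $\theta$ has a multiplier at $z_0+w_0$ for the original problem.*

*Proof.* The set $D$ is convex and $D^\circ\ne\emptyset$. The open segment from a point of $D$ to a point of $D^\circ$ lies in $D^\circ$, which proves density.

Put $z=z_0+w_0$ and extend the multiplier of the slice to some $\lambda_0\in Z^*$. On the finite-dimensional space $Z/Z_0$ define
$$\omega(a):=\inf\{\langle\theta,y\rangle+\langle\lambda_0,w-z\rangle:(y,w)\in\mathcal A,\ \pi w=a\}.$$
This function is convex, its effective domain is $\pi(D)$, and $\omega(\pi z)=v_\theta(z)$. A convex function that is finite at a relative interior point of its domain is proper and has a subgradient there [13, Theorems 7.2 and 23.4]. If $\mu\in\partial\omega(\pi z)$, then $\lambda:=\lambda_0-\mu\circ\pi$ satisfies (2.2). It belongs to $Q^*$ because $\pi$ vanishes on $Q$. $\square$

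## 3. The perturbed vector problem and saddle points

### 3.1. Density of the proper values

We first make countably many value functions calm at one point. Calmness of a sum does not in general pass to its terms, but it does along directions in which all the terms decrease.

**LEMMA 3.1.** *Let $z_0\in Z$ and $\varepsilon>0$. Let $v_j:z_0+Q\to\mathbb R$, $j\in\mathbb N$, be bounded, lower semicontinuous and nonincreasing. Then there are $z\in z_0+Q$ with $\|z-z_0\|\le\varepsilon$ and constants $k_j>0$ such that*
$$v_j(z+q)\ge v_j(z)-k_j\|q\|,\quad\forall q\in Q,\ \forall j\in\mathbb N .$$

*Proof.* Choose $c_j>0$ with $\sum_jc_j\sup|v_j|\le\varepsilon/2$. The function $\Phi:=\sum_jc_jv_j$ is lower semicontinuous on the complete metric space $z_0+Q$, and $|\Phi|\le\varepsilon/2$. Ekeland's principle [9] gives $z\in z_0+Q$ with
$$\Phi(z)+\|z-z_0\|\le\Phi(z_0),\qquad \Phi(z')\ge\Phi(z)-\|z'-z\|,\quad\forall z'\in z_0+Q .$$
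The first inequality yields $\|z-z_0\|\le\varepsilon$. For $q\in Q$, all the differences $v_i(z)-v_i(z+q)$ are nonnegative. Hence
$$c_j\big(v_j(z)-v_j(z+q)\big)\le\Phi(z)-\Phi(z+q)\le\|q\|,$$
and we may take $k_j=1/c_j$. $\square$

**THEOREM 3.2.** *Assume that $Q$ is generating and that the problem is admissible. For every $z_0\in D$ and $\varepsilon>0$ there is $z\in z_0+Q$, with $\|z-z_0\|\le\varepsilon$, such that $E_c(z)$ is dense in $E(z)$. If the problem is convex, $z$ can be chosen so that $E_s(z)$ is dense in $E(z)$.*

*Proof.* Fix $\theta_0\in P^\#$ and a sequence $(a_i)$ dense in $f(C)$. We use the standard scalarizing functions
$$\varphi_n(y):=\operatorname{dist}(y,-P)+\tfrac1n\langle\theta_0,y\rangle .$$
They are continuous, sublinear, $P$-nondecreasing, and negative on $-P\setminus\{0\}$. Let $v_{n,i}$ be the value function of $\varphi_n(\cdot-a_i)$. By Lemma 2.2, we may apply Lemma 3.1 to this countable family. We obtain a point $z$ and constants $k_{n,i}$. Choose $y_{n,i}\in f(K(z))$ with $\varphi_n(y_{n,i}-a_i)=v_{n,i}(z)$.

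We show that $\bar y:=y_{n,i}$ is c-proper. Given $(y,w)\in\mathcal A$, use (2.3) to find $q\in Q$ with $w\le z+q$ and $\|q\|\le M\|w-z\|$. Then $(y,z+q)\in\mathcal A$, and so
$$\varphi_n(y-a_i)\ge v_{n,i}(z+q)\ge\varphi_n(\bar y-a_i)-k_{n,i}M\|w-z\| .$$
By the subadditivity of $\varphi_n$, the continuous sublinear function
$$\Psi(y',w'):=\varphi_n(y')+k_{n,i}M\|w'\|$$
is nonnegative on $\mathcal A-(\bar y,z)$, and hence on the closed cone it generates. Since $\Psi(-p,0)<0$ for $p\in P\setminus\{0\}$, we get $\bar y\in E_c(z)$.

If $\mathcal A$ is convex, the Hahn–Banach sandwich theorem gives a continuous linear functional $(\theta,\lambda)\le\Psi$ that is nonnegative on $\mathcal A-(\bar y,z)$. This set contains $\{0\}\times Q$, so $\lambda\in Q^*$. Also $\langle\theta,-p\rangle\le\varphi_n(-p)<0$ for $p\in P\setminus\{0\}$, so $\theta\in P^\#$. Thus $\bar y\in E_s(z)$.

It remains to approximate a given $y_*\in E(z)$. Choose $a_{i(n)}\to y_*$ and put $y_n:=y_{n,i(n)}$. Then
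$$\varphi_n(y_n-a_{i(n)})\le\varphi_n(y_*-a_{i(n)})\to0 .$$
As $f(C)$ is bounded, it follows that $\operatorname{dist}(y_n-y_*,-P)\to0$. Let $y$ be a cluster point of $(y_n)$; one exists by admissibility. Then $y\in y_*-P$ and $(y,z)\in\mathcal A$. Hence some $x\in K(z)$ satisfies $f(x)\in y-P\subseteq y_*-P$. Efficiency gives $f(x)=y_*$, and therefore $y-y_*\in P\cap(-P)=\{0\}$. $\square$

**REMARK 3.3.** The perturbation only relaxes the constraint, and it changes the attainable values little. Indeed, the argument of Lemma 2.2 shows that $f(K(z))+P$ tends to $f(K(z_0))+P$ in the Hausdorff distance as $z\to z_0$ within $z_0+Q$.

### 3.2. Multipliers for all weights

Lemma 3.1 treats countably many scalarizations, and Section 4 shows that this is a real limitation. Under (1.3), however, $u$ is an interior point of the bidual cone, so the right-hand side $z_0+\sigma u$ satisfies a Slater condition in $Z^{**}$. We shall replace $\sigma u$, half of the remainder at a time, by elements of $Q$, while preserving the Slater bound on the multipliers.

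In this subsection $Q$ is generating, $u$ satisfies (1.3), and the problem is admissible and convex. Fix $R>0$ with $\|f\|\le R$ on $C$, and put
$$\rho:=\|u\|+1,\qquad\Theta:=\{\theta\in P^*:\|\theta\|\le1\}.$$
For $\theta\in\Theta$, $\lambda\in Q^*$ and $\zeta\in Z^{**}$, define
$$\ell_\theta(\lambda):=\inf_{x\in C}\big[\langle\theta,f(x)\rangle+\langle\lambda,g(x)\rangle\big],\qquad V_\theta(\zeta):=\sup_{\lambda\in Q^*}\big[\ell_\theta(\lambda)-\langle\zeta,\lambda\rangle\big]. \tag{3.1}$$
The conjugate $v_\theta^*(-\lambda)$ equals $-\ell_\theta(\lambda)$ for $\lambda\in Q^*$ and $+\infty$ otherwise. So $V_\theta$ is the biconjugate of the proper, lower semicontinuous, convex function $v_\theta$. The biconjugation theorem [15, Section 2.3], for the pairings $(Z,Z^*)$ and $(Z^{**},Z^*)$, gives
$$V_\theta|_Z=v_\theta,\qquad\operatorname{epi}V_\theta=\overline{\operatorname{epi}v_\theta}^{\,w^*}\ \text{ in }Z^{**}\times\mathbb R. \tag{3.2}$$
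Since $u$ is nonnegative on $Q^*$ and $\ell_\theta(0)\ge-R$,
$$-R\le V_\theta(z+tu)\le v_\theta(z)\le R,\quad\forall z\in D,\ \forall t\ge0. \tag{3.3}$$

**LEMMA 3.4.** *Let $z\in D$ and $\sigma,\eta>0$. There is $e\in Q$ with $\|e\|\le\rho$ such that*
$$\big|V_\theta(z+\sigma e+tu)-V_\theta(z+(\sigma+t)u)\big|\le\eta,\quad\forall\theta\in\Theta,\ \forall t\in\{\sigma/2,\sigma\}.$$

*Proof.* By (3.1), $V_\theta\le V_{\theta'}+\sup_{x\in C}|\langle\theta-\theta',f(x)\rangle|$. The supremum is a pseudometric for which $\Theta$ is totally bounded, because $f(C)$ is relatively compact. As $\eta$ is arbitrary, it suffices to treat finitely many pairs $(\theta_i,t_i)$, $i=1,\dots,n$.

Put $r_i:=\sigma+t_i$ and $c_i:=V_{\theta_i}(z+r_iu)$. Choose $\lambda_i\in Q^*$ with
$$\ell_{\theta_i}(\lambda_i)-\langle z+r_iu,\lambda_i\rangle>c_i-\eta/2. \tag{3.4}$$
Consider the following convex subsets of $Z$:
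$$\begin{aligned}
W_0&:=\{w:\|w\|\le\|u\|,\ \ \sigma\langle w-u,\lambda_i\rangle<\eta/4\ \text{ for } i=1,\dots,n\},\\
W_i&:=\{w:v_{\theta_i}(z+r_iw)\le c_i+\eta\},\qquad i=1,\dots,n,\\
W_{n+1}&:=Q .
\end{aligned}$$
The point $u$ lies in the weak\* closure of each of them. This follows from Goldstine's theorem for $W_0$, from (3.2) for $W_1,\dots,W_n$, and from the bipolar theorem for $W_{n+1}$.

We claim that $W_0\times\dots\times W_{n+1}$ is at distance zero from the diagonal of $Z^{n+2}$. Otherwise, separation gives $\mu_0,\dots,\mu_{n+1}\in Z^*$ with $\sum_i\mu_i=0$ and $\sum_i\inf_{W_i}\mu_i>0$. This is impossible, since $\inf_{W_i}\mu_i\le\langle u,\mu_i\rangle$ for each $i$.

Given $\kappa>0$, we can therefore choose $w_i\in W_i$ with $\|w_i-w_0\|\le\kappa$. By (2.3), there are $q_i\in Q$ with $w_i-w_0\le q_i$ and $\|q_i\|\le M\kappa$. Set
$$e:=w_0+q_1+\dots+q_{n+1}.$$
For $i\ge1$ we have $e\ge w_i$ and $W_i+Q\subseteq W_i$, so $e\in W_1\cap\dots\cap W_n\cap Q$. For small $\kappa$ we also have $\|e\|\le\rho$ and $\sigma\langle e-u,\lambda_i\rangle\le\eta/2$ for $i=1,\dots,n$.

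The last inequality and (3.4) give $V_{\theta_i}(z+\sigma e+t_iu)\ge c_i-\eta$. For the opposite estimate, write
$$z+\sigma e+t_iu=\frac{\sigma}{r_i}(z+r_ie)+\frac{t_i}{r_i}(z+r_iu).$$
Since $e\in W_i$, convexity gives $V_{\theta_i}(z+\sigma e+t_iu)\le c_i+\eta$. $\square$

**THEOREM 3.5.** *Assume that $Q$ is generating, that $u$ satisfies (1.3), and that the problem is admissible and convex, with $\|f\|\le R$ on $C$. For every $z_0\in D$ and $\varepsilon>0$ there is $z\in z_0+Q$, with $\|z-z_0\|\le\varepsilon$, such that every $\theta\in P^*$ has a multiplier $\lambda$ at $z$ satisfying*
$$\|\lambda\|\le\frac{5R(\|u\|+1)}{\varepsilon}\,\|\theta\| .$$

*Proof.* For $k\ge0$ put $\sigma_k:=2^{-k}\varepsilon/\rho$ and $\eta_k:=4^{-k-2}R$. Given $z_k\in D$, apply Lemma 3.4 with $\sigma=\sigma_{k+1}$ and $\eta=\eta_k$ to obtain $e_k$, and set $z_{k+1}:=z_k+\sigma_{k+1}e_k$. The sequence $(z_k)$ converges to some $z\in z_0+Q$ with $\|z-z_0\|\le\varepsilon$.

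By homogeneity it suffices to consider $\theta\in\Theta$. Define
$$\gamma_k(t):=V_\theta(z_k+tu),\qquad s_k:=\frac{\gamma_k(\sigma_{k+1})-\gamma_k(\sigma_k)}{\sigma_{k+1}} .$$
By (3.3), $s_0\le4R/\sigma_0$. The number $\sigma_{k+1}+\sigma_{k+2}$ is the midpoint of $[\sigma_{k+1},\sigma_k]$. The choice of $e_k$ and the convexity of $\gamma_k$ therefore give
$$s_{k+1}\le\frac{\gamma_k(\sigma_{k+1}+\sigma_{k+2})-\gamma_k(\sigma_k)+2\eta_k}{\sigma_{k+2}}\le s_k+\frac{2\eta_k}{\sigma_{k+2}}=s_k+2^{-k-1}\frac R{\sigma_0}.$$
Hence $s_k\le5R/\sigma_0$ for all $k$.

Choose $\lambda_k\in Q^*$ with
$$\ell_\theta(\lambda_k)-\langle z_k+\sigma_ku,\lambda_k\rangle\ge\gamma_k(\sigma_k)-\eta_k. \tag{3.5}$$
Using $\lambda_k$ in the supremum that defines $\gamma_k(\sigma_{k+1})$, we get
$$\gamma_k(\sigma_{k+1})\ge\gamma_k(\sigma_k)-\eta_k+\sigma_{k+1}\langle u,\lambda_k\rangle .$$
By (1.3),
$$\|\lambda_k\|\le\langle u,\lambda_k\rangle\le s_k+\eta_k/\sigma_{k+1}.$$
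Since $\eta_k/\sigma_{k+1}\to0$, the sequence $(\lambda_k)$ has a weak\* cluster point $\lambda\in Q^*$ with $\|\lambda\|\le5R/\sigma_0=5R\rho/\varepsilon$.

Now $z_k+\sigma_ku\to z$ in norm, $(\lambda_k)$ is bounded, and $V_\theta$ is lower semicontinuous. So (3.5) and (3.2) imply
$$\liminf_k\big[\ell_\theta(\lambda_k)-\langle\lambda_k,z\rangle\big]\ge V_\theta(z)=v_\theta(z).$$
As $\ell_\theta$ is weak\* upper semicontinuous, $\ell_\theta(\lambda)-\langle\lambda,z\rangle\ge v_\theta(z)$. This is (2.2). $\square$

## 4. Bicriteria problems: necessity of the conditions

In this section $Y=\mathbb R^2$ and $P=\mathbb R^2_+$. In each construction, the relevant conclusion fails at every feasible right-hand side.

### 4.1. Nonconvex problems

**PROPOSITION 4.1.** *If $Q$ is not generating, there is an admissible bicriteria problem such that, for every $z\in D$, the set $E(z)$ has two points and $E_c(z)\ne E(z)$.*

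*Proof.* Take $b\notin Z_0$ and a continuous function $W:[0,1]\to[-1,1]$ such that
$$\limsup_{s\to t}\frac{|W(s)-W(t)|}{|s-t|}=\infty,\quad\forall t\in[0,1].$$
Such functions exist by the classical category argument of Banach and Mazurkiewicz. On $C:=[0,1]\times\{1,2\}$ define
$$g(t,i):=tb,\qquad f(t,1):=(W(t),2),\qquad f(t,2):=(2,-W(t)).$$
The problem is admissible because $C$ is compact.

Let $z\in D$. If $tb\le z$ and $t'b\le z$, then $(t-t')b\in Z_0$, so $t=t'$. Hence $K(z)=\{t\}\times\{1,2\}$ for a single $t$, and $E(z)=\{f(t,1),f(t,2)\}$. Moreover, $(f(s,i),z+(s-t)b)\in\mathcal A$ for all $s$ and $i$.

Choose $s_n\to t$ such that $|W(s_n)-W(t)|/|s_n-t|\to\infty$ and the differences $W(s_n)-W(t)$ have constant sign. By Lemma 2.1(c), $f(t,1)\notin E_c(z)$ if the sign is negative, and $f(t,2)\notin E_c(z)$ if it is positive. $\square$

Without convexity, density in Theorem 3.2 cannot be improved to $E_c(z)=E_B(z)$, even for one scalar inequality.

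**EXAMPLE 4.2.** Let $Z=\mathbb R$, $Q=\mathbb R_+$ and $\alpha_k:=2^{-k}/k$. Choose dense open sets $U_k\subseteq(0,\infty)$ of Lebesgue measure $|U_k|\le\alpha_k$. On $C:=[0,1]\times\mathbb R_+$ put
$$G(s,w):=s+\sum_{k\ge1}k\,\big|U_k\cap[0,w+\alpha_ks]\big|,\qquad f(s,w):=(s,-G(s,w)),\qquad g(s,w):=w .$$
The function $G$ is bounded, continuous and nondecreasing in $w$. Its difference quotients in $s$ lie in $[1,2]$. Hence the problem is admissible, and
$$E(z)=E_B(z)=\{f(s,z):s\in[0,1]\},\quad\forall z\ge0 .$$
For fixed $z$, the set of $s$ such that $z+\alpha_ks\in U_k$ for all $k$ is residual in $[0,1]$. For such $s$, the quotient $(G(s,z+t)-G(s,z))/t$ tends to $\infty$ as $t\downarrow0$. By Lemma 2.1(c), $E_c(z)$ is meager in $E(z)$ for every $z\in D$.

### 4.2. Convex problems

**PROPOSITION 4.3.** *If $Z_0$ has infinite codimension, there is an admissible convex bicriteria problem such that $E_B(z)\not\subseteq\overline{E_c(z)}$ for every $z\in D$.*

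*Proof.* Choose unit vectors $b_n\in Z$ that are linearly independent modulo $Z_0$, and let
$$L_k:=\Big\{a\in\ell^1:\sum_na_nb_n\in Z_0+\operatorname{span}\{b_1,\dots,b_k\}\Big\}.$$
This is a proper subspace of $\ell^1$. By Lemma 2.3, it is the projection on the first factor of the Banach space
$$\Big\{(a,w,\tau)\in\ell^1\times(Z_0,\|\cdot\|_0)\times\mathbb R^k:\ \sum_na_nb_n=w+\sum_{i\le k}\tau_ib_i\Big\}.$$
By the open mapping theorem, $L_k$ is meager. Take $a\in\ell^1\setminus\bigcup_kL_k$ and put $d_n:=a_nb_n$. Then
$$\sum_nd_n\notin Z_0+\operatorname{span}\{d_1,d_2,\dots\}. \tag{4.1}$$
Since $\sum_n\|d_n\|<\infty$, there are $c_n>0$ with $\sum_nc_n<\infty$ and $\|d_n\|/c_n\to0$.

On $C:=[-1,1]^{\mathbb N}\times[-1,1]$ define
$$h(t):=\sum_nc_nt_n,\qquad g(t,s):=\sum_nt_nd_n,\qquad f(t,s):=\Big(\frac{s^2}2+s+h(t),\ \frac{s^2}2-s-h(t)\Big).$$
The set $C$ is convex and compact in the product topology, $g$ is continuous and affine, and the components of $f$ are continuous and convex. So the problem is admissible and convex.

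Fix $z\in D$. Let $m_-$ and $m_+$ be the minimum and maximum of $h$ over the feasible $t$. Up to scaling, the elements of $P^\#$ are $\theta_\alpha=\frac12(1+\alpha,1-\alpha)$ with $|\alpha|<1$, and
$$\langle\theta_\alpha,f(t,s)\rangle=s^2/2+\alpha s+\alpha h(t).$$
A minimizer over $K(z)$ has $s=-\alpha$. It also has $h(t)=m_-$ if $\alpha>0$, and $h(t)=m_+$ if $\alpha<0$. Consequently, the optimal vectors $y$ for weights with $\alpha\le0$ satisfy $y_1-y_2\ge2m_-$. The optimal vector for $\alpha=1/2$, which is Benson proper, satisfies $y_1-y_2=2m_--1$.

Suppose that $E_B(z)\subseteq\overline{E_c(z)}$. Since $E_c(z)=E_s(z)$ by Lemma 2.1(b), the preceding comparison shows that some $\theta_\alpha$ with $\alpha>0$ has a multiplier $\lambda$ at $z$. A corresponding solution $(t,s)\in K(z)$ minimizes the Lagrangian on $C$. Thus $t$ minimizes
$$\sum_nt_n\big(\alpha c_n+\langle\lambda,d_n\rangle\big)$$
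on $[-1,1]^{\mathbb N}$. The coefficients are eventually positive, so $t_n=-1$ for all large $n$.

The symmetric argument, starting from $\alpha=-1/2$, gives a feasible $t'$ with $t'_n=1$ for all large $n$. As both $t$ and $t'$ are feasible at $z$, we have $\sum_n(t'_n-t_n)d_n\in Z_0$. This contradicts (4.1). $\square$

**PROPOSITION 4.4.** *Assume that $Q$ is generating and that (1.3) fails. There is an admissible convex bicriteria problem with $D=Q$ such that, for every $z\in D$, the set $E(z)=E_B(z)$ is an arc and $E_c(z)$ is at most countable.*

*Proof.* The origin lies in the norm closure of $\operatorname{co}\{\lambda\in Q^*:\|\lambda\|=1\}$, since otherwise separation would give (1.3). So for each $k\ge1$ there are unit vectors $\lambda_{k,1},\dots,\lambda_{k,n_k}\in Q^*$ having a convex combination of norm at most $4^{-k}$. In particular,
$$\min_i\langle\lambda_{k,i},w\rangle\le4^{-k}\|w\|,\quad\forall w\in Z. \tag{4.2}$$
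On $C:=[0,1]\times Q$ define
$$\psi_k(s,w):=\max_{1\le i\le n_k}\Big[2^{-k}\frac{i}{n_k}\,s-2^k\langle\lambda_{k,i},w\rangle\Big],\qquad\psi(s,w):=s+\sum_{k\ge1}\psi_k(s,w). \tag{4.3}$$
By (4.2), $-2^{-k}\|w\|\le\psi_k(s,w)\le2^{-k}$, so the series converges uniformly on bounded subsets of $C$. Thus $\psi$ is continuous, convex, nonincreasing in $w$ and bounded above by $2$. Its difference quotients in $s$ lie in $[1,2]$.

Put
$$f(s,w):=\big(-s,\ \exp\psi(s,w)\big),\qquad g(s,w):=w .$$
Then $f$ is bounded, $D=Q$, and
$$\mathcal A=\{(y,z):z\in Q,\ y\in f(s,z)+\mathbb R^2_+\text{ for some }s\in[0,1]\}$$
is closed and convex.

Fix $z\in Q$. The convex function $\exp\psi(\cdot,z)$ has difference quotients between two positive constants, so it has a positive subgradient $\beta$ at each $s\in[0,1]$. The vector $f(s,z)$ then minimizes $\beta y_1+y_2$ over $f(K(z))$. Hence
$$E(z)=E_B(z)=\{f(s,z):s\in[0,1]\}.$$

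For fixed $k$ and $z$, the affine functions of $s$ in (4.3) have distinct slopes. So, outside a countable set of values of $s$, the maximum defining $\psi_k(s,z)$ is attained at a unique index $i(k)$ for every $k$. Fix such an $s$.

By (2.3), there is $q_k\in Q$ with $\|q_k\|\le M$ and $\langle\lambda_{k,i(k)},q_k\rangle\ge1/2$. For small $t>0$, the index $i(k)$ still gives the maximum at $(s,z+tq_k)$, while the other terms of the series do not increase. Therefore
$$\psi(s,z+tq_k)\le\psi(s,z)-2^{k-1}t .$$
For a sufficiently small $t_k>0$ it follows that
$$r_k:=\exp\psi(s,z)-\exp\psi(s,z+t_kq_k)\ge2^{k-2}t_k\exp\psi(s,z).$$
Thus $(f(s,z)-r_k(0,1),\,z+t_kq_k)\in\mathcal A$ and $\|t_kq_k\|/r_k\to0$. By Lemma 2.1(c), $f(s,z)\notin E_c(z)$. $\square$

**REMARK 4.5.** By Theorem 3.2, in this problem $E_s(z)$ is countable and dense in $E(z)$ for a dense set of $z\in Q$. Moreover, $g(C)-z+Q=Q-z$. So the Slater-type condition (3.16) of [10] holds whenever $z$ is a quasi interior point of $Q$. That condition therefore does not prevent all but countably many Benson proper values from lying outside $E_s(z)$.

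## 5. Characterizations of the constraint cone and applications

We now fix $Z$ and $Q$. In the statements below, "every admissible problem" allows any $Y$, $P$, $C$, $f$, $g$ as in Section 1.

**THEOREM 5.1.** *These three conditions are equivalent:*

- *(a) $Q-Q=Z$;*
- *(b) for every admissible problem, $\{z\in D:E_c(z)\text{ is dense in }E(z)\}$ is dense in $D$;*
- *(c) for every admissible bicriteria problem, this set is nonempty.*

*Proof.* Theorem 3.2 gives (a) ⇒ (b). The implication (b) ⇒ (c) is clear, and Proposition 4.1 gives (c) ⇒ (a). $\square$

**THEOREM 5.2.** *These three conditions are equivalent:*

- *(a) $Q-Q$ has finite codimension in $Z$;*
- *(b) for every admissible convex problem, $\{z\in D:E_s(z)\text{ is dense in }E(z)\}$ is dense in $D$;*
- *(c) for every admissible convex bicriteria problem, $E_c(z)$ is dense in $E(z)$ for some $z\in D$.*

*Proof.* (a) ⇒ (b): Let $z_0\in D^\circ$. Apply Theorem 3.2 to the slice at $z_0$, starting from the right-hand side $0$. We obtain an arbitrarily small $w_0\in Q$ at which the saddle point values of the slice are dense in $E(z_0+w_0)$. By Lemma 2.4, these values belong to $E_s(z_0+w_0)$, and $D^\circ$ is dense in $D$.

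Lemma 2.1(a) gives (b) ⇒ (c), and Proposition 4.3 gives (c) ⇒ (a). $\square$

**THEOREM 5.3.** *These four conditions are equivalent:*

- *(a) $Q-Q$ has finite codimension in $Z$ and (1.3) holds;*
- *(b) for every admissible convex problem, the points $z\in D$ at which every $\theta\in P^*$ has a multiplier are dense in $D$;*
- *(c) for every admissible convex problem, $\{z\in D:E_c(z)=E_B(z)\}$ is dense in $D$;*
- *(d) for every admissible convex bicriteria problem, $E_c(z)=E_B(z)$ for some $z\in D$.*

*If $\dim Y<\infty$, then $E_s(z)=E_B(z)$ at each point $z$ described in (b).*

*Proof.* (a) ⇒ (b): Apply Theorem 3.5 to the slices at the points of $D^\circ$, and then use Lemma 2.4.

(b) ⇒ (c): Suppose that every $\theta\in P^*$ has a multiplier at $z$. Let $\bar y\in E_B(z)$ and $p\in P\setminus\{0\}$. Separate $-p$ from the closed convex cone $\overline{\operatorname{cone}}(f(K(z))-\bar y+P)$. This gives $\theta\in P^*$ with $\langle\theta,\bar y\rangle=v_\theta(z)$ and $\langle\theta,p\rangle>0$. If $\lambda$ is a multiplier for $\theta$, then $(\theta,\lambda)$ is nonnegative on $\overline{\operatorname{cone}}(\mathcal A-(\bar y,z))$ and negative at $(-p,0)$. Since $p$ was arbitrary, $\bar y\in E_c(z)$. Together with Lemma 2.1(b), this also proves the final assertion.

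(c) ⇒ (d): This is clear.

(d) ⇒ (a): By Proposition 4.3, $Z_0$ has finite codimension, and so it is closed. If (1.3) fails, apply Proposition 4.4 in the Banach space $Z_0$. Regarding the constraint map as $Z$-valued changes none of the sets $D$, $E_B(z)$, $E_c(z)$. The resulting problem contradicts (d). $\square$

**COROLLARY 5.4.** *Let $Q$ be generating, so that the conditions of Theorems 5.1 and 5.2 hold.*

- *(a) If $\operatorname{int}Q\neq\emptyset$, the conditions of Theorem 5.3 hold. If $Z$ is reflexive, the converse is also true.*
- *(b) If $Z$ is a Banach lattice with positive cone $Q$, they hold if and only if $Z$ is lattice isomorphic to an AM-space.*
- *(c) They hold for the positive cone in the self-adjoint part of any C\*-algebra.*

*Proof.* (a) By the bipolar theorem, an element $u\in Z$ satisfies (1.3) if and only if $Q$ contains the closed unit ball centered at $u$.

(b), (c) For AM-spaces and C\*-algebras, the dual norm is additive on $Q^*$. The positive functionals of norm one then form a convex set, and separating it from the origin gives (1.3).

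Conversely, let a Banach lattice $Z$ satisfy (1.3), and let $\mathcal U$ be the set of finite suprema of positive elements of its unit ball. Since $Z$ is a sublattice of $Z^{**}$, every $e\in\mathcal U$ satisfies $0\le e\le u$. Thus $\mathcal U$ is bounded, and it is closed under finite suprema. It follows that
$$\|w\|':=\inf\{t>0:|w|\le te\text{ for some }e\in\mathcal U\}$$
is an equivalent lattice norm with $\|w_1\vee w_2\|'=\max\{\|w_1\|',\|w_2\|'\}$ on $Q$. $\square$

In particular, consider admissible convex problems with finitely many criteria. For inequality constraints in $c_0$, or semidefinite constraints in the space of compact self-adjoint operators, an arbitrarily small relaxation makes every Benson proper solution part of a saddle point with a strictly positive weight. For inequality constraints in an infinite-dimensional space $L^p(\mu)$, $1\le p<\infty$, such a relaxation makes the saddle point values dense in the frontier. By Proposition 4.4, it cannot in general make them uncountable, even when the frontier is an arc.
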